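# Free-Order Prophet Inequalities from Õ(ε⁻²) Samples, and the Optimal Exponent over All Arrival Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many online selection rules require the distribution of every candidate, although only past samples are available. In this work, we study how many samples per distribution are needed to come within ε of the best competitive ratio achievable with known distributions. When the decision maker chooses the arrival order, the best previous bound we are aware of is O(ε⁻⁵). We first develop *Rank-based Surrogate Selection* (RSS), which converts any full-information algorithm, in any arrival model, into a comparison-based algorithm that uses Õ(ε⁻² log n) samples from each of n distributions. We then develop RSS with pooling (RSSP), which removes the dependence on n whenever the model is symmetric in the candidates. In particular, Õ(ε⁻²) samples suffice in the free-order model. Both methods extend to the selection of several candidates. We also construct a symmetric model with two candidates that requires Ω(ε⁻²/log(1/ε)) samples. The optimal exponent over all arrival models is therefore exactly 2. Whether the free-order model itself admits a smaller exponent remains open.

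## 1 Introduction

Many decision problems require accepting or rejecting independent random values as they are revealed. A prophet inequality compares the expected reward of such a procedure with that of a prophet who sees all values in advance. The best achievable ratio depends on how the candidates arrive:

- In the *fixed-order model*, the order is given, and the optimal ratio is 1/2 (Krengel and Sucheston, 1977).
- In the *random-order model*, the order is a uniformly random permutation (Esfandiari et al., 2017).
- In the *free-order model*, the decision maker chooses the order (Hill, 1983), and a ratio of at least 0.7258 is achievable (Peng and Tang, 2022; Bubna and Chiplunkar, 2023).
- In *constrained-order models*, the order must be chosen from a prescribed family (Arsenis et al., 2021).

These guarantees assume known distributions. We ask how many samples can replace that knowledge.

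Azar et al. (2014) initiated the study of prophet inequalities from samples. In the fixed-order model, one sample per distribution attains the optimal ratio (Rubinstein et al., 2020), and this has recently been extended to XOS valuations (Cristi and Zhang, 2026). For identical distributions, O(1/ε) samples per candidate come within ε of the optimal ratio (Correa et al., 2024). These results use the explicit structure of an optimal rule. The closest work to ours is Cristi and Ziliotto (2024). They give a single argument showing that O(ε⁻⁵) samples suffice in the free-order, random-order and i.i.d. models, without identifying the optimal ratios, and they point to other sample-based models as a further direction. This leaves two questions. Which arrival models admit such a guarantee, and what is the right dependence on ε?

A related literature learns a near-optimal policy for the instance at hand when values are bounded. General bounds for product distributions grow linearly in n (Guo et al., 2021), while an n-free bound is known for a fixed order (Jin et al., 2024). Our setting has two additional difficulties. Most of the expected maximum may come from values too rare to appear in any sample. Moreover, the policy class may be so rich that optimizing over estimated distributions over-fits.

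In this paper, we avoid estimating the distributions. RSS replaces each value by its rank among pooled samples and maintains a surrogate product distribution on these ranks. It repeatedly runs a full-information algorithm on the surrogate. It then uses one fresh sample to correct the surrogate, only in the direction that matters for the policy just returned. The surrogates need not approach the truth, but the average of their policies inherits the worst-case guarantee.

Several ingredients come from earlier work.

- Passing between prophet inequalities and acceptance probabilities by duality follows Lee and Singla (2018) and Dughmi (2020). Cristi and Ziliotto (2024) use a related argument to handle upper tails.
- Treating rarely active candidates as identically distributed follows Liu et al. (2021) and Cristi and Ziliotto (2024).
- Fitting a surrogate against adaptively generated tests appears in Trevisan et al. (2009), Hardt and Rothblum (2010), and Dwork et al. (2021).
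- Our update rule is the Prod algorithm of Cesa-Bianchi et al. (2007).

Theoretically, we show that Õ(ε⁻² log n) samples suffice in every arrival model, that Õ(ε⁻²) suffice in every symmetric model, and that the exponent 2 cannot be lowered in either statement. Here Õ hides powers of log(1/ε). The lower bound uses a specially constructed model and is not a lower bound for free order.

Section 2 states the problem and the assumptions. Section 3 develops RSS and RSSP. Section 4 derives the sample complexity bounds, Section 5 gives the lower bound, and Section 6 discusses what remains open. The proofs are in the appendices.

## 2 Problem Setup

Let $X_1,\dots,X_n$ be independent nonnegative random variables with finite means. At most $r\ge1$ candidates may be accepted, and $r=1$ is the classical case. Write $N_x=\#\{i:X_i>x\}$. The prophet receives the $r$ largest values, with expected total

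$$\mathrm{OPT}=\int_0^\infty \mathbb E\min(r,N_x)\,dx .$$

A *policy* $\pi$ is a randomized map from value vectors to subsets of $[n]$ of size at most $r$. Its reward is $\sum_{i\in\pi(X)}X_i$. For a class $\Pi$ of policies, the optimal full-information ratio is

$$\Gamma^*(\Pi)=\inf_{\text{instances}}\ \sup_{\pi\in\Pi}\ \frac{\mathbb E\sum_{i\in\pi(X)}X_i}{\mathrm{OPT}},$$

where the infimum is over instances with $\mathrm{OPT}>0$.

A *learner* receives independent samples from each distribution and outputs a policy in $\Pi$, possibly at random. Let $k_\Pi(\varepsilon)$ be the least number of samples per distribution with which some learner earns at least $(\Gamma^*(\Pi)-\varepsilon)\mathrm{OPT}$ in expectation on every instance. The expectation includes the samples.

For $\Gamma\in[0,1]$, a *$\Gamma$-oracle* takes a finitely supported product instance and returns a policy in $\Pi$ with expected reward at least $\Gamma\cdot\mathrm{OPT}$. Such an oracle exists for every $\Gamma<\Gamma^*(\Pi)$.

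### 2.1 Arrival Models

We identify an arrival model with the class $\Pi$ of policies that can be implemented in it. Any randomness in the arrivals is part of the randomness of $\pi$.

**Assumption 1 (Local preprocessing).** If $\pi\in\Pi$ and $g_1,\dots,g_n:[0,\infty)\to[0,\infty)$ are measurable, then $x\mapsto\pi(g_1(x_1),\dots,g_n(x_n))$ belongs to $\Pi$.

Assumption 1 holds whenever the arrival mechanism does not see the values and the decision maker sees the index of each arriving candidate. She simply passes $g_i(X_i)$ to $\pi$ when candidate $i$ arrives. This covers the four models in Section 1, as well as adaptive orders, probing budgets, and candidates who may fail to appear.

**Assumption 2 (Symmetry).** If $\pi\in\Pi$ and $\psi$ is a permutation of $[n]$, then $x\mapsto\psi\big(\pi(x_{\psi(1)},\dots,x_{\psi(n)})\big)$ belongs to $\Pi$.

The free-order and random-order models satisfy Assumption 2. We use it only to remove the dependence on $n$.

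## 3 Methodology

Section 3.1 develops RSS under Assumption 1, and Section 3.2 adds pooling under Assumption 2. Fix integers $k\ge1$ and $L\ge4r$, and let $M=kL$. A *round* consists of one sample from every distribution.

### 3.1 Rank-based Surrogate Selection

**Rank symbols.** Attach an independent uniform mark to every sample and every online value, and compare marked values lexicographically. Pool a first batch of $k$ rounds and take its $M$ largest entries as cutoffs. If there are fewer than $M$ entries, pad the list with $-\infty$. The *symbol* of a marked value is the number of cutoffs below it, and so lies in $\{0,\dots,M\}$. Let $Y_i$ be the symbol of $X_i$. Given the first batch, the $Y_i$ are independent, and we denote their laws by $P_i$.

**Acceptance targets.** Let $\pi$ act on symbol vectors, and let $w^{i\leftarrow y}$ denote the vector $w$ with coordinate $i$ set to $y$. For $y\ge1$, define

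$$h^\pi_{i,y}(w)=\mathbb P\big(i\in\pi(w^{i\leftarrow y})\big)-\Gamma\,\mathbf 1\big\{\#\{j\ne i:w_j\ge y\}<r\big\}\ \in[-1,1]. \tag{1}$$

We want each of these functions to have nearly nonnegative mean. Each candidate, given its symbol, is then accepted about $\Gamma$ times as often as the prophet accepts it. The targets involve probabilities only, so rare large values cause no difficulty.

For later use, we allow a partition of $[n]$ into $m$ blocks. Write $h^\pi_{B,y}=|B|^{-1}\sum_{i\in B}h^\pi_{i,y}$ for a block $B$. In RSS, all blocks are singletons.

**Surrogate instances.** We maintain a distribution $\lambda_t$ on the pairs $(B,y)$ with $y\ge1$, and a symbol distribution $Q_{t,B}$ for each block. Initially, $\lambda_1$ is uniform and

$$Q_{1,B}(y)=\frac1{2mM|B|}\quad(y\ge1),$$

with the remaining mass on $0$. Let $Q_t$ be the product law whose coordinates in $B$ have law $Q_{t,B}$. For $i\in B$, define artificial values

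$$v_{t,i}(0)=0,\qquad v_{t,i}(y)=\frac{\lambda_t(B,y)}{|B|\,Q_{t,B}(y)}\quad (y\ge1). \tag{2}$$

Call the $\Gamma$-oracle on the instance $(v_{t,i}(W_i))_{i\le n}$, where $W\sim Q_t$. Let $\pi_t$ be the returned policy composed with the maps $v_{t,i}$, and set

$$h_t=\sum_{B,y}\lambda_t(B,y)\,h^{\pi_t}_{B,y}.$$

**Updates.** Take a fresh round with symbol vector $Y^{(t)}$, and independently draw $W\sim Q_t$. Define

$$\ell_{t,j}(y)=h_t\big(Y^{(t)}_{<j},y,W_{>j}\big)-h_t\big(Y^{(t)}_{<j},0,W_{>j}\big),\qquad \ell_{t,B}=\frac1{|B|}\sum_{j\in B}\ell_{t,j}. \tag{3}$$

With $G=\log(4LmM)$ and $\eta=\min\{1/4,\sqrt{G/k}\}$, update

$$
\begin{aligned}
Q_{t+1,B}(y)&\propto Q_{t,B}(y)\big(1-\eta\,\ell_{t,B}(y)\big),\\
\lambda_{t+1}(B,y)&\propto\lambda_t(B,y)\big(1-\eta\, h^{\pi_t}_{B,y}(Y^{(t)})\big).
\end{aligned}\tag{4}
$$

After $k$ steps, output $\pi_\tau$ with $\tau$ uniform on $[k]$.

**Theorem 3.1 (Surrogate validity).** *Let $Y^{(1)},\dots,Y^{(k)}$ be i.i.d. from a product law $P$. Suppose that the marginals of $P$ agree within each block and that $\sum_jP_j(y\neq0)\le2L$. Then, for every block $B$ and every $y\ge1$,*

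$$\mathbb E\big[\mathbb E_{P}\,h^{\pi_\tau}_{B,y}\big]\ \ge\ -12L\sqrt{G/k}.$$

The losses in (3) vanish at the symbol $0$. The cost of learning is therefore governed by the expected number of nonzero symbols, which is $O(L)$ however large $n$ is.

---

**Algorithm 1: Rank-based surrogate selection (RSS)**

**Require:** $2k$ rounds, an integer $L\ge4r$, and a $\Gamma$-oracle.

1. Construct the symbols from the first $k$ rounds. Use singleton blocks.
2. For $t=1,\dots,k$, obtain $\pi_t$ from (2), and update by (3)–(4) using round $k+t$.
3. Draw $\tau$ uniformly from $[k]$.

**Ensure:** The policy that runs $\pi_\tau$ on the symbols of the online values.

---

The online marks can be drawn in advance, so the output lies in $\Pi$ by Assumption 1. Let $A_x$ be the number of accepted candidates whose value exceeds $x$.

**Theorem 3.2.** *Under Assumption 1, on every instance, RSS satisfies*

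$$\mathbb E A_x\ \ge\ (\Gamma-\delta)\,\mathbb E\min(r,N_x)\qquad\text{for all }x\ge0, \tag{5}$$

*with*

$$\delta=e^{-L/16}+\frac{13L^2}{r}\sqrt{\frac{\log(4nkL^2)}{k}}.$$

*In particular, its expected reward is at least $(\Gamma-\delta)\mathrm{OPT}$.*

**Remark 3.3 (Computation).** RSS uses the data only through comparisons and makes $k$ oracle calls. The probabilities in (1) need not be computed exactly. At step $t$, one may draw a fresh random seed for $\pi_t$ and use the resulting acceptance indicators throughout that step. This preserves the ranges and conditional expectations used in the proof. The reduction then requires only polynomially many arithmetic operations and policy simulations in $n$, $k$ and $L$.

### 3.2 Rank-based Surrogate Selection with Pooling

We now remove the factor $\log n$. Use a second batch of $k$ rounds, and let $U$ be the set of candidates whose symbols in this batch are all zero. If $U$ is nonempty, it forms one block. Every other candidate forms a singleton block.

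Theorem 3.1 needs identically distributed coordinates within $U$, which we obtain by resampling from a third batch of $2k$ rounds. To fill a coordinate in $U$, draw a uniform member of $U$ and use the symbol of its next unused sample, or $0$ if it has none left. To fill any other coordinate, use that candidate's next unused sample. This produces $k$ synthetic rounds.

---

**Algorithm 2: RSS with pooling (RSSP)**

**Require:** $4k$ rounds, an integer $L\ge4r$, and a $\Gamma$-oracle.

1. Construct the symbols from the first batch and the blocks from the second.
2. Construct $k$ synthetic rounds from the third batch.
3. Run (2)–(4) on the synthetic rounds to obtain $\pi_\tau$.
4. Draw a uniform permutation $\psi$ of $U$ that fixes all other indices.

**Ensure:** The policy that accepts $\psi\big(\pi_\tau(Y_{\psi(1)},\dots,Y_{\psi(n)})\big)$.

---

**Theorem 3.4.** *Under Assumptions 1 and 2, RSSP outputs a policy in $\Pi$ and satisfies (5) on every instance, with*

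$$\delta=e^{-L/16}+\frac{18L^2}{r}\sqrt{\frac{\log(12k^2L^3)}{k}}.$$

## 4 Applications

### 4.1 Selection of One Candidate

**Corollary 4.1.** *Let $r=1$ and $\varepsilon\in(0,1/2)$. Under Assumption 1,*

$$k_\Pi(\varepsilon)=O\big(\varepsilon^{-2}\log^4(1/\varepsilon)\log(n/\varepsilon)\big).$$

*Under Assumptions 1 and 2, and in particular in the free-order model,*

$$k_\Pi(\varepsilon)=O\big(\varepsilon^{-2}\log^5(1/\varepsilon)\big).$$

*The implied constants are absolute.*

The benchmark is the optimal ratio for the given $n$, which is at least its infimum over all $n$. By (5), the guarantee also holds in the stronger form of approximate stochastic dominance.

### 4.2 Selection of Several Candidates

**Corollary 4.2.** *Let $\varepsilon\in(0,1/2)$. Under Assumptions 1 and 2,*

$$k_\Pi(\varepsilon)=O\Big(\frac{(r+\log(1/\varepsilon))^4}{r^2\,\varepsilon^2}\,\log\frac r\varepsilon\Big).$$

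*In the free-order and random-order models, $\tilde O(\varepsilon^{-6})$ samples per distribution suffice for all $n$ and all $r$.*

## 5 Optimality of the Exponent

Consider the following model $\Pi_0$ with $n=2$ and $r=1$. The decision maker designates a candidate $d\in\{1,2\}$, and the other candidate is called $o$. She also chooses

$$(a,b)\in\mathcal S=\big\{(0,\tfrac23),\ (\tfrac13,\tfrac23),\ (\tfrac13,\tfrac13),\ (\tfrac23,\tfrac13),\ (\tfrac23,0)\big\}.$$

A schedule is then drawn as follows, and it is empty with the remaining probability.

| Schedule | $(o,d)$ | $(d,o)$ | $(o)$ | $(d)$ |
|---|---|---|---|---|
| Probability | $a/2$ | $b/2$ | $(1-a-b)/2$ | $(1-a)(1-b)/2$ |

The schedule is announced. Its candidates are then revealed in order, and each must be accepted or rejected on arrival. This model satisfies Assumptions 1 and 2.

**Theorem 5.1.** *We have $\Gamma^*(\Pi_0)=1/2$. There is a constant $c>0$ such that, for all sufficiently small $\varepsilon$,*

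$$k_{\Pi_0}(\varepsilon)\ge \frac{c}{\varepsilon^2\log(1/\varepsilon)}.$$

Together with Corollary 4.1, this shows that the supremum of $k_\Pi(\varepsilon)$ over all symmetric single-choice models, of all sizes, is $\varepsilon^{-2}$ up to logarithmic factors.

## 6 Discussion

This paper gives a reduction from sample-based to full-information prophet inequalities that applies to every arrival model. It improves the bound for free order from $O(\varepsilon^{-5})$ to $\tilde O(\varepsilon^{-2})$, and it identifies 2 as the best exponent that holds across models.

Three questions remain. First, we have not determined the exponent for free order itself. By Theorem 5.1, an improvement must use properties of that model beyond Assumptions 1 and 2. Second, we do not know whether the factor $\log n$ is necessary without symmetry. Third, the artificial values in (2) need not be monotone in the symbol, so the output need not be a threshold rule. A threshold version would be useful for posted pricing.

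## References

Arsenis, M., Drosis, O., and Kleinberg, R. (2021). Constrained-order prophet inequalities. *SODA*.

Azar, P. D., Kleinberg, R., and Weinberg, S. M. (2014). Prophet inequalities with limited information. *SODA*. arXiv:1307.3736.

Bubna, A. and Chiplunkar, A. (2023). Prophet inequality: order selection beats random order. *EC*.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66.

Correa, J., Cristi, A., Epstein, B., and Soto, J. A. (2024). Sample-driven optimal stopping: from the secretary problem to the i.i.d. prophet inequality. *Mathematics of Operations Research*, 49.

Cristi, A. and Zhang, J. (2026). An optimal single-sample prophet inequality for XOS valuations. arXiv:2612.38511.

Cristi, A. and Ziliotto, B. (2024). Prophet inequalities require only a constant number of samples. *STOC*. arXiv:2311.09141.

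Dughmi, S. (2020). The outer limits of contention resolution on matroids and connections to the secretary problem. *ICALP*.

Dwork, C., Kim, M. P., Reingold, O., Rothblum, G. N., and Yona, G. (2021). Outcome indistinguishability. *STOC*.

Esfandiari, H., Hajiaghayi, M., Liaghat, V., and Monemizadeh, M. (2017). Prophet secretary. *SIAM Journal on Discrete Mathematics*, 31.

Guo, C., Huang, Z., Tang, Z. G., and Zhang, X. (2021). Generalizing complex hypotheses on product distributions: auctions, prophet inequalities, and Pandora's problem. *COLT*.

Hardt, M. and Rothblum, G. N. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.

Hill, T. P. (1983). Prophet inequalities and order selection in optimal stopping problems. *Proceedings of the American Mathematical Society*, 88.

Jin, B., Kesselheim, T., Ma, W., and Singla, S. (2024). Sample complexity of posted pricing for a single item. arXiv:2406.00819.

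Krengel, U. and Sucheston, L. (1977). Semiamarts and finite values. *Bulletin of the American Mathematical Society*, 83.

Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics*, 10.

Lee, E. and Singla, S. (2018). Optimal online contention resolution schemes via ex-ante prophet inequalities. *ESA*.

Liu, A., Paes Leme, R., Pál, M., Schneider, J., and Sivan, B. (2021). Variable decomposition for prophet inequalities and optimal ordering. *EC*.

Peng, B. and Tang, Z. G. (2022). Order selection prophet inequality: from threshold optimization to arrival time design. *FOCS*.

Rubinstein, A., Wang, J. Z., and Weinberg, S. M. (2020). Optimal single-choice prophet inequalities from samples. *ITCS*.

Trevisan, L., Tulsiani, M., and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.

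## A Proofs for RSS

### A.1 Proof of Theorem 3.1

Write $p[f]$ for the mean of $f$ under $p$. If $k<16G$, the claimed bound is below $-1$ and holds by (1). We may therefore assume that $\eta=\sqrt{G/k}\le1/4$.

We first recall the Prod inequality of Cesa-Bianchi et al. (2007). Let $q_{t+1}\propto q_t(1-\eta f_t)$ with $|\eta f_t|\le1/2$, and let $p$ be any distribution. Since $-u-u^2\le\log(1-u)\le-u$ for $|u|\le1/2$,

$$
\begin{aligned}
\mathrm{KL}(p\|q_{t+1})-\mathrm{KL}(p\|q_t)&=\log(1-\eta q_t[f_t])-p[\log(1-\eta f_t)]\\
&\le-\eta q_t[f_t]+\eta p[f_t]+\eta^2p[f_t^2].
\end{aligned}
$$

Summing over $t$ gives the pathwise bound

$$\sum_{t\le k}(q_t-p)[f_t]\le\frac{\mathrm{KL}(p\|q_1)}\eta+\eta\sum_{t\le k}p[f_t^2]. \tag{A.1}$$

*Step 1: the guarantee on the surrogate.* Let

$$T(w)=\big\{i:\#\{j\ne i:w_j\ge w_i\}<r\big\}.$$

We have $|T(w)|\le r$, because among any $r+1$ indices, one with the smallest symbol violates the condition. The function $h^\pi_{i,y}$ does not depend on $w_i$, and $Q_t$ is a product law. Hence (2) gives, for $W\sim Q_t$ and conditionally on the past,

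$$Q_t[h_t]=\mathbb E\sum_{i\in\pi_t(W)}v_{t,i}(W_i)-\Gamma\,\mathbb E\sum_{i\in T(W)}v_{t,i}(W_i)\ \ge\ 0. \tag{A.2}$$

The inequality is the oracle's guarantee, since the last sum is at most the total of the $r$ largest artificial values.

*Step 2: transfer to $P$.* Condition on the past before step $t$, and write $Q_{t,j}$ for the $j$-th marginal of $Q_t$. The second term of $\ell_{t,j}(y)$ does not depend on $y$. By independence of the coordinates,

$$\mathbb E\,(P_j-Q_{t,j})[\ell_{t,j}]=\mathbb E\,h_t\big(Y^{(t)}_{\le j},W_{>j}\big)-\mathbb E\,h_t\big(Y^{(t)}_{<j},W_{\ge j}\big).$$

The sum over $j$ telescopes. Writing $P_B$ for the common marginal in block $B$, we obtain

$$\mathbb E\sum_B|B|\,(P_B-Q_{t,B})[\ell_{t,B}]=P[h_t]-Q_t[h_t]. \tag{A.3}$$

We apply (A.1) to each block with $p=P_B$. Since $|\ell_{t,B}|\le2$ and $\ell_{t,B}(0)=0$,

$$\sum_B|B|\,P_B[\ell_{t,B}^2]\le4\sum_jP_j(y\ne0)\le8L.$$

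For $y\ge1$ we have $|B|P_B(y)\le2L$, so $P_B(y)/Q_{1,B}(y)\le4LmM$. Also, $-\log Q_{1,B}(0)\le1/(m|B|)$. Therefore

$$\sum_B|B|\,\mathrm{KL}(P_B\|Q_{1,B})\le2LG+1\le3LG.$$

Multiply (A.1) by $|B|$, sum over the blocks, and take expectations. By (A.2) and (A.3),

$$\sum_{t\le k}\mathbb E\,P[h_t]\ \ge\ -\frac{3LG}\eta-8\eta kL=-11L\sqrt{kG}. \tag{A.4}$$

*Step 3: each individual target.* Apply (A.1) to $\lambda_t$, with $p$ the point mass at $(B,y)$. This gives

$$\sum_{t\le k}h_t(Y^{(t)})-\sum_{t\le k}h^{\pi_t}_{B,y}(Y^{(t)})\le\frac{\log(mM)}\eta+\eta k\le2\sqrt{kG}.$$

The round $Y^{(t)}$ is independent of $(\lambda_t,\pi_t)$. Taking expectations and using (A.4),

$$\frac1k\sum_{t\le k}\mathbb E\,P[h^{\pi_t}_{B,y}]\ge-(11L+2)\sqrt{G/k}\ge-12L\sqrt{G/k}.\qquad\square$$

### A.2 Proof of Theorem 3.2

Let $\tilde X_i$ denote $X_i$ with its mark. Define

$$\Lambda(z)=\sum_i\mathbb P(\tilde X_i>z),\qquad \mathcal Z=\{z:\Lambda(z)\le L/2\}.$$

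Call $\sum_i\mathbb P(\tilde X_i\in S)$ the *mass* of a set $S$. The marks remove all atoms, so the upper set $\{\Lambda\le u\}$ has mass $\min(u,n)$.

Let $\mathcal E$ be the event, determined by the first batch, that every $z\in\mathcal Z$ has a nonzero symbol and that $\sum_iP_i(y\ne0)\le2L$.

The first condition holds if fewer than $kL$ samples fall in $\mathcal Z$, and this count has mean at most $kL/2$. The second condition is automatic if $n\le2L$. Otherwise it holds if at least $kL$ samples fall in $\{\Lambda\le2L\}$, and this count has mean $2kL$. Chernoff's inequality gives

$$\mathbb P(\mathcal E^c)\le2e^{-kL/6}. \tag{A.5}$$

**Lemma A.1 (From symbols to values).** *Consider a learner whose policy depends on the online values only through their symbols. Suppose that, conditionally on any first batch in $\mathcal E$, for all $i$ and $y\ge1$,*

$$\mathbb P(i\text{ is accepted when its symbol is set to }y)\ge\Gamma\,\mathbb P\big(\#\{j\ne i:Y_j\ge y\}<r\big)-\rho, \tag{A.6}$$

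*where $\rho\ge0$. Then (5) holds with $\delta=e^{-L/16}+(L/r)(\rho+3/\sqrt k)$.*

*Proof.* Fix $i$ and $z\in\mathcal Z$, and let $y$ be the symbol of $z$. Let $\mathcal D$ be the event that some $j\ne i$ has $\tilde X_j<z$ and $Y_j=y\ge1$.

Every first-batch sample above the lowest cutoff is itself a cutoff. On $\mathcal D$, no first-batch sample can therefore lie between $\tilde X_j$ and $z$. Consider the online round together with the $k$ first-batch rounds, all restricted to candidates other than $i$. On $\mathcal D$, their largest entry below $z$ belongs to the online round. These $k+1$ rounds are exchangeable and have no ties almost surely, so $\mathbb P(\mathcal D)\le1/(k+1)$.

On $\mathcal E\setminus\mathcal D$, almost surely, $Y_j\ge y$ implies $\tilde X_j>z$ for each $j\neq i$. Put $\rho'=\rho+3/\sqrt k$. Since $L\ge4$, we have $1/(k+1)+2e^{-kL/6}\le3/\sqrt k$. Averaging (A.6) over the first batch and using (A.5),

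$$\mathbb P(i\text{ is accepted}\mid\tilde X_i=z)\ge\Gamma\,\mathbb P(i\text{ is among the top }r\mid\tilde X_i=z)-\rho'. \tag{A.7}$$

Fix $x\ge0$. Let $\mathcal Z_x$ be the part of $\mathcal Z$ with value above $x$, and let $N'=\#\{i:\tilde X_i\in\mathcal Z_x\}$. Integrate (A.7) over $\mathcal Z_x$ and sum over $i$. Because $\mathcal Z_x$ is an upper set,

$$\mathbb EA_x\ge\Gamma\,\mathbb E\min(r,N')-\rho'\min(\mathbb EN_x,\,L/2). \tag{A.8}$$

Upper sets are nested. Hence either $N'=N_x$, or $\mathcal Z_x=\mathcal Z$ has mass $L/2$. In the second case $r\le L/4$ gives $\mathbb P(N'<r)\le e^{-L/16}$. In both cases,

$$\mathbb E\min(r,N')\ge(1-e^{-L/16})\,\mathbb E\min(r,N_x).$$

Next, $\min(r,N)\ge r(1-(1-1/r)^N)$ for every integer $N\ge0$. By independence,

$$\mathbb E\min(r,N_x)\ge r\big(1-e^{-\mathbb EN_x/r}\big)\ge\tfrac12\min(r,\mathbb EN_x).$$

It follows that $\min(\mathbb EN_x,L/2)\le(L/r)\,\mathbb E\min(r,N_x)$. Substituting both bounds into (A.8) proves the lemma. $\square$

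For RSS, condition on a first batch in $\mathcal E$ and apply Theorem 3.1 with $m=n$. This gives (A.6) with $\rho=12L\sqrt{G/k}$ and $G=\log(4nkL^2)$. Since $3\le L\sqrt G$, Lemma A.1 yields (5). Integrating (5) over $x$ gives the bound on the reward. $\square$

## B Proofs for RSSP and the Applications

### B.1 Proof of Theorem 3.4

The output lies in $\Pi$ by Assumptions 1 and 2. Condition on a first batch in $\mathcal E$. Let $q_i=P_i(y\ne0)$ and $s=\sum_{i\in U}q_i^2$. Averaging over the second batch, and using $q(1-q)^k\le1/k$,

$$\mathbb E\,m\le1+2kL,\qquad \mathbb E\,s=\sum_iq_i^2(1-q_i)^k\le\frac{2L}k. \tag{B.1}$$

Now also condition on the second batch. Let $\bar P_U$ be the average of $P_i$ over $U$, and let $\bar q=\bar P_U(y\ne0)$. Let $\bar P$ be the product law obtained by replacing every marginal in $U$ by $\bar P_U$. Its expected number of nonzero symbols is still at most $2L$. If $U$ is empty, take $\bar P=P$; the errors in the next two steps are then zero.

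*Step 1: the synthetic rounds.* With an unlimited supply of samples, the synthetic rounds would be i.i.d. from $\bar P$. Candidate $i\in U$ is requested $R_i\sim\mathrm{Bin}(k|U|,1/|U|)$ times, independently of its samples. The actual rounds differ from the ideal ones only if some request beyond the first $2k$ would have returned a nonzero symbol. Since $u^+\le2^u$ and $\mathbb E\,2^{R_i}\le e^k$, this has probability at most

$$\sum_{i\in U}q_i\,\mathbb E(R_i-2k)^+\le2L(e/4)^k.$$

The functions in (1) lie in $[-1,1]$. Theorem 3.1 therefore gives

$$\mathbb E\,\bar P[h^{\pi_\tau}_{B,y}]\ge-12L\sqrt{\log(4LmM)/k}-4L(e/4)^k. \tag{B.2}$$

*Step 2: the online round.* Fix a candidate $i$ in block $B$. Its position $J=\psi^{-1}(i)$ is uniform on $B$. Given $J$, the positions in $U\setminus\{J\}$ contain the symbols of $U\setminus\{i\}$ in uniformly random order. We compare this vector with one whose entries are i.i.d. from $\bar P_U$. Both vectors are exchangeable, so their total variation distance equals that between their vectors of nonzero symbol counts.

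We use the coupling of Le Cam (1960). A Bernoulli($q$) variable and a Poisson($q$) variable are within $q^2$ in total variation. Couple each coordinate in this way and assign nonzero symbols independently. Each count vector is then close to a vector of independent Poisson variables with the same means. The two errors are at most $s$ and $|U|\bar q^2\le s$.

The two mean vectors agree if $i\notin U$. Otherwise, they differ in $\ell_1$ by at most $q_i+\bar q\le2\sqrt s$, and this also bounds the distance between the two Poisson vectors. The total distance is thus at most

$$\min\{1,\,2s+2\sqrt s\}\le4\sqrt s.$$

The count $\#\{j\ne i:Y_j\ge y\}$ is unchanged by the permutation. Consequently, given $\pi_\tau$,

$$
\begin{aligned}
&\mathbb P(i\text{ is accepted when its symbol is set to }y)-\Gamma\,\mathbb P\big(\#\{j\ne i:Y_j\ge y\}<r\big)\\
&\qquad=\mathbb E\,h^{\pi_\tau}_{J,y}\big(Y_{\psi(1)},\dots,Y_{\psi(n)}\big)\ \ge\ \bar P[h^{\pi_\tau}_{B,y}]-8\sqrt s.
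\end{aligned}
$$

*Step 3: averaging.* Let $G'=\log(12k^2L^3)$. Average the last display and (B.2) over the second batch. By (B.1) and Jensen's inequality, (A.6) holds with

$$\rho=12L\sqrt{G'/k}+4L(e/4)^k+8\sqrt{2L/k}\le17L\sqrt{G'/k}.$$

The last inequality uses $L\ge4$, $G'\ge4$ and $(e/4)^k\le1/\sqrt k$. Lemma A.1 completes the proof. $\square$

### B.2 Proof of Corollaries 4.1 and 4.2

We may assume that $\Gamma^*(\Pi)>\varepsilon$. Take $\Gamma=\Gamma^*(\Pi)-\varepsilon/4$ and $L=\lceil4r+16\log(4/\varepsilon)\rceil$, so that $e^{-L/16}\le\varepsilon/4$. The second term of $\delta$ in Theorem 3.2 is at most $\varepsilon/2$ for some

$$k=O\big(L^4r^{-2}\varepsilon^{-2}\log(nL/\varepsilon)\big).$$

The same holds in Theorem 3.4 with $\log(L/\varepsilon)$ in place of $\log(nL/\varepsilon)$. This proves Corollary 4.1 and the first part of Corollary 4.2.

Azar et al. (2014) give an algorithm for accepting $r$ candidates that uses one sample per distribution and has ratio $1-O(r^{-1/2})$ for every arrival order. We use it when $r\ge C\varepsilon^{-2}$ for a suitable constant $C$. For smaller $r$, the first part of Corollary 4.2 gives $\tilde O(\varepsilon^{-6})$. $\square$

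## C Proof of the Lower Bound

### C.1 Proof of Theorem 5.1

*Step 1: the ratio $1/2$ is achievable.* Let $\mu_i=\mathbb EX_i$. By symmetry, assume that $\mu_1\le\mu_2$ and $\mu_2>0$, and designate $d=2$. Put

$$u=\frac{\mathbb E\min(X_1,\mu_2)}{\mu_2},\qquad v=\frac{\mathbb E\min(X_2,\mu_1)}{\mu_2}.$$

Optimal stopping earns $\mu_1+\mu_2-\mu_2u$ on the schedule $(1,2)$ and $\mu_1+\mu_2-\mu_2v$ on the schedule $(2,1)$. The expected reward $V$ of the choice $(a,b)$ therefore satisfies

$$2V=\mu_1+\mu_2+\mu_2(ab-au-bv).$$

Both $\min(X_1,\mu_2)$ and $\min(X_2,\mu_1)$ lie in $[0,\mu_2]$. Hence $\min(X_1,X_2)$ is at least their product divided by $\mu_2$. By independence, $\mathrm{OPT}\le\mu_1+\mu_2-\mu_2uv$, and so

$$2V-\mathrm{OPT}\ge\mu_2(v-a)(u-b).$$

The right side is nonnegative for the first applicable choice in the following table.

| Case | $u\ge\frac23$ | $v\ge\frac23$ | $v\le\frac13$ | $u\le\frac13$ | otherwise |
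|---|---|---|---|---|---|
| $(a,b)$ | $(0,\frac23)$ | $(\frac23,0)$ | $(\frac13,\frac23)$ | $(\frac23,\frac13)$ | $(\frac13,\frac13)$ |

Thus $\Gamma^*(\Pi_0)\ge1/2$.

*Step 2: a family of instances.* Let $X_1=4$ with probability $q$ and $X_1=0$ otherwise, and let $X_2=1$. On these values, any policy is a mixture of finitely many deterministic *plans*. For a plan $\sigma$, let $A(\sigma,q)$ be its expected reward. Let $R(\sigma,q)$ be the probability that candidate 2 is revealed before anything has been accepted.

Now let $X_2$ instead equal $H$ with probability $T/H$, and $1$ otherwise. For fixed $T$ and $H\to\infty$, we have $\mathrm{OPT}\to1+3q+T$. Whether candidate 2 is reached does not depend on its value. A policy therefore earns at most $\mathbb E[A(\sigma,q)+T\,R(\sigma,q)]+o(1)$, where $\sigma$ is its plan.

Take $q=1/3$ and $T=1$, so that $\mathrm{OPT}\to3$. The largest conditional values of $A+R$ on the schedules $(1,2)$, $(2,1)$, $(1)$ and $(2)$ are $8/3$, $7/3$, $4/3$ and $2$, respectively. For each initial choice, the maximum of $2(A+R)-3$ is as follows.

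| $(a,b)$ | $(0,\frac23)$ | $(\frac13,\frac23)$ | $(\frac13,\frac13)$ | $(\frac23,\frac13)$ | $(\frac23,0)$ |
|---|---|---|---|---|---|
| $d=2$: $\ \frac13+2ab-\frac23a-b$ | $-\frac13$ | $-\frac19$ | $0$ | $0$ | $-\frac19$ |
| $d=1$: $\ \frac13+\frac43ab-a-\frac23b$ | $-\frac19$ | $-\frac4{27}$ | $-\frac2{27}$ | $-\frac7{27}$ | $-\frac13$ |

All entries are nonpositive, so $\Gamma^*(\Pi_0)=1/2$.

Call a plan *good* if $A(\sigma,\frac13)+R(\sigma,\frac13)=3/2$, and *bad* otherwise. There are finitely many plans, so every bad plan falls short of $3/2$ by at least an absolute constant $c_0\in(0,1]$.

By the table, a good plan has $d=2$, $b=1/3$ and $a\ge1/3$. It also accepts the value $4$ on the schedule $(1,2)$, because continuing is worth only $2$. For a good plan and $0<\Delta\le2/3$, it follows that

$$R\big(\sigma,\tfrac13+\Delta\big)\le\frac{1+ab-a(\frac13+\Delta)}2\le\frac12-\frac\Delta6. \tag{C.1}$$

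*Step 3: constraints on a learner.* Suppose that a learner with $k$ samples per distribution has ratio at least $1/2-\varepsilon$. The probability that some sample equals $H$ is at most $kT/H$, and the conditional expected reward given any samples is at most $5+T$. Letting $H\to\infty$, we obtain

$$\mathbb E_q\big[A(\sigma,q)+T\,R(\sigma,q)\big]\ge(\tfrac12-\varepsilon)(1+3q+T)\qquad\text{for all }q\in[0,1],\ T>0. \tag{C.2}$$

Here $\sigma$ is a fixed randomized function of $k$ Bernoulli($q$) observations.

Put $K=3/c_0$. Taking $q=1/3$ and $T=1$ in (C.2) gives

$$\mathbb P_{1/3}(\sigma\text{ is bad})\le K\varepsilon. \tag{C.3}$$

Next, let $\Delta=6(1+e^2K)\varepsilon$, which is at most $2/3$ for small $\varepsilon$, and take $q=1/3+\Delta$. Letting $T\to\infty$ in (C.2) gives $\mathbb E_qR\ge1/2-\varepsilon$. By (C.1) and $R\le1$,

$$\mathbb P_q(\sigma\text{ is bad})\ge\frac\Delta6-\varepsilon=e^2K\varepsilon. \tag{C.4}$$

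*Step 4: change of measure.* The likelihood ratio of one observation is $1+\Delta\xi$, where $\xi\in\{3,-3/2\}$ has mean zero under $\mathbb P_{1/3}$. For $p>1$, Hoeffding's lemma gives

$$\mathbb E_{1/3}(1+\Delta\xi)^p\le\mathbb E_{1/3}\,e^{p\Delta\xi}\le e^{3p^2\Delta^2}.$$

Take $p=\log(1/\varepsilon)$. By Hölder's inequality and (C.3),

$$\mathbb P_q(\sigma\text{ is bad})\le(K\varepsilon)^{1-1/p}\,e^{3kp\Delta^2}\le eK\varepsilon\,e^{3kp\Delta^2}.$$

Comparison with (C.4) yields $3kp\Delta^2\ge1$. Therefore

$$k\ge\frac1{108\,(1+e^2K)^2\,\varepsilon^2\log(1/\varepsilon)}.\qquad\square$$
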